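\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{latexsym}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\filter}[1]{\mathcal{F}_{#1}}
\newcommand{\pk}{{\rm pk}}
\newcommand{\Aff}{{\rm Aff}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{A few filters approximate every monotone preference over independent attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single round of sorting and filtering implements rational choice only for preferences of a special form. In this paper we show that filtering is approximately optimal for every monotone preference, provided that attributes are independently distributed and the shop's list is long enough for some alternative to pass. The approximation is a random upgrade of size $\delta$, which changes each attribute of the chosen alternative with probability less than $\delta$. Up to this upgrade, $(\log n)^{1+1/\delta+o(1)}$ filters match the best of $n$ inspected alternatives with probability $0.99$. The bound depends neither on the number of attributes nor on their distributions, and its exponent is optimal. In the language of sharp thresholds: at any bias $p$, an increasing event of probability $e^{-L}$ reaches probability $0.99$ at bias $(1+\delta)p$ once $L^{1+1/\delta+o(1)}$ coordinates are fixed.
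\end{abstract}

\section{Introduction}

A customer of an online shop can tick a few boxes and buy the first item that remains. Oliva and Zahn \cite{OZ} determined when this is rational: her preferences must consist of a conjunction of requirements followed by a lexicographic order. They point out that there is no evident reason to hold such preferences, and they offer no general way to approximate other ones. In this paper we ask: what can filters do for a customer about whom we know only that she likes more of each attribute?

One might expect the answer to be ``very little''. She may trade attributes off against each other, treat some as substitutes and others as complements, and there may be thousands of them. Yet a short conjunction of filters is always nearly enough, if attributes are independent.

To say what ``nearly'' means, raise the distribution function of each attribute to the power $1+\delta$. For a rare feature this multiplies its frequency by about $1+\delta$. We prove that in this slightly better market, the first item to pass $(\log n)^{1+1/\delta+o(1)}$ suitable filters is, with probability $0.99$, at least as good as the best of $n$ items from the original market (Theorem \ref{main}). One can also stay in the original market and give the chosen item a small random upgrade. No assumption is made on the number of attributes, on their marginal distributions, or on the form of the monotone preference.

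The exponent $1+1/\delta$ is optimal, even if sorting and unions of filters are allowed. The example that shows this is a customer who simply insists on a list of features. So, as far as the exponent is concerned, no monotone preference is harder to serve than a purely conjunctive one. The same example shows that with $\delta=0$ no bound independent of the number of attributes exists.

The result has a price. Something has to pass the filters, so the shop's list must in general be much longer than $n$. Variety takes the place of the customer's effort. If the best value of every attribute has probability bounded below, lists of length polynomial in $n$ are enough for a weaker conclusion: $O(\log n)$ filters reduce the cost of satisficing from $n$ to any fixed small power of $n$ (Theorem \ref{satisficing}). In both results the filters depend on the preference and on the market. We prove that they exist and do not give a fast way to compute them.

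\paragraph{Related literature}

Conjunctive rules and their extensions are a standard description of consumer screening \cite{GA,HTEBD}. Mandler, Manzini and Mariotti \cite{MMM} relate checklists to utility maximization, and Baucells, Carrasco and Hogarth \cite{BCH} bound the losses of simple heuristics for linear utilities. Work on databases studies repeated queries that find an exact optimum \cite{FLN,AZD}. We keep the single round of \cite{OZ} and drop the restrictions on the form of a monotone preference. Comparing a simple rule in a slightly better market with the optimal rule in the original one is in the spirit of Bulow and Klemperer \cite{BK}.

A second strand concerns sharp thresholds. There a set of coordinates is called a \emph{booster} if fixing it makes an increasing event more likely. Building on \cite{KKL,Friedgut}, Bourgain's appendix to \cite{Friedgut} finds boosters with a small gain. Hatami \cite{Hatami} finds boosters that raise the probability to $1-\varepsilon$. His size bound is exponential in a power of $1/\varepsilon$ and of the total influence, and is aimed at events whose probability is bounded away from zero. The recent proof of Friedgut's conjecture on narrow DNFs \cite{LM} (see also \cite{FM}) also has an exponential bound.

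Our events have probability $e^{-L}\approx 1/n$. The closest result in this regime is due to Keevash, Lifshitz, Long and Minzer \cite[Theorem 1.6 of the arXiv version]{KLLM}. They show that the probability reaches $1/2$ when the bias is multiplied by a power of $L$, unless on the way some $O(L)$ coordinates raise it above its own $0.01$-th power. We multiply the bias only by $1+\delta$, reach probability $1-\varepsilon$, and determine the exponent of the booster's size (Corollary \ref{boosters}). The isoperimetric conjecture of Kahn and Kalai \cite{KK} also concerns boosters for small events. It is a statement at a single bias, and we make no claim about it.

Lastly, our proof borrows several ideas. Applying hypercontractivity to derivatives goes back to \cite{KKL}. Hypercontractivity for functions that no restriction inflates too much, and its use with one-sided noise, come from \cite{KLLM,KLM}. We prove the version we need from scratch. It rests on a relative of Wu's logarithmic Sobolev inequality \cite{Wu}, which we integrate by the method of Gross \cite{Gross}. We also use a greedy removal as in spread approximations \cite{KZ}, a partition like Hatami's pseudo-juntas, and an encoding of ordered values by rare bits as in \cite{CG}. The new ingredients are the asymptotically sharp constant in the inequality and the extremal problem of Section \ref{sec:screen}.

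\section{Basic Setup}

\subsection{Markets and preferences}

There are $N$ attributes. Attribute $a_j$ takes values in a finite totally ordered set $V_j$. We identify an alternative with its attribute values, so the set of alternatives is $X=V_1\times\dots\times V_N$. We write $x\geq y$ for the coordinatewise order and $x\vee y$ for the coordinatewise maximum. Logarithms are natural.

\begin{definition}[Monotone preference] A complete and transitive relation $\succeq$ on $X$ is \emph{monotone} if $x\geq y$ implies $x\succeq y$. A set $U\subseteq X$ is \emph{increasing} if $x\geq y\in U$ implies $x\in U$.
\end{definition}

For instance, every utility function that is nondecreasing in each attribute defines a monotone preference. Attributes such as price are ordered from high to low.

\begin{definition}[Market] A \emph{market} is a product distribution $\mu$ on $X$ under which every value has positive probability. Let $M_j$ be the distribution function of $a_j$. For $\tau\geq0$ we write $\mu^\tau$ for the product distribution with distribution functions $M_j^\tau$. A \emph{list} from a market consists of independent draws.
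\end{definition}

\begin{definition}[Upgrade] The \emph{$\delta$-upgrade} of $x$ is $x\vee x'$, where $x'$ is drawn independently from $\mu^\delta$.
\end{definition}

The $\delta$-upgrade of a draw from $\mu$ is a draw from $\mu^{1+\delta}$. It changes each attribute with probability at most $\delta/(1+\delta)$.

\subsection{Screens and their limits}

As in \cite{OZ}, a decision procedure applies filters and sorts to a list, and the agent takes the first element. Its length is the number of sorts and atomic filters. Probabilities concerning the chosen element are conditional on the final list being nonempty. Our positive results use only the simplest procedures.

\begin{definition}[Screen] For $v\in X$, the \emph{screen} $v$ is the composition of the filters $\filter{a_j\geq v_j}$ over those $j$ for which $v_j$ is not the lowest value. Their number is the \emph{length} $|v|$.
\end{definition}

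The benchmark is an agent who draws $n$ alternatives from $\mu$ and optimizes element by element. We begin with what no procedure can do.

\begin{proposition}\label{lower} Let $\delta\geq0$ and $L\geq1$, and let $k\geq L$ be an integer. There are a market and an increasing set $U$ with $\mu(U)\geq e^{-L}$ for which the following holds. For every procedure of length at most $k$, unions of filters allowed, and for lists from $\mu$ of any length, the $\delta$-upgrade of the chosen element lies in $U$ with probability at most
\[ \exp\big(-(L/4)^{1+\delta}k^{-\delta}\big). \]
The same bound holds for the chosen element itself if the list is drawn from $\mu^{1+\delta}$.
\end{proposition}
{\bf Proof}. Take $2k$ binary attributes, each equal to $0$ with probability $a=L/(4k)\leq1/4$. Let $U$ contain only $(1,\dots,1)$. Then $\mu(U)=(1-a)^{2k}\geq e^{-4ak}=e^{-L}$. At least $k$ attributes are not mentioned by the procedure, and they are independent of which position in the list is chosen. In both cases they end up equal to $0$ independently with probability $a^{1+\delta}$. So the probability in question is at most $\exp(-ka^{1+\delta})$. \hfill $\Box$ \\

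Thus success with probability $1-\varepsilon\geq1/2$ needs order $L(L/\varepsilon)^{1/\delta}$ steps. The rest of the paper shows that this is essentially the worst case.

\section{Rare Features and Thinning}\label{sec:thinning}

In this section and the next, an alternative is a subset $x$ of a finite set $I$ of \emph{features}. Under $\PP_p$, with expectation $\EE_p$, each feature is present independently with probability $p\leq1/2$. We return to attributes in Section \ref{sec:choice}.

\subsection{Thinning, peaks and energy}

Let $f\geq0$ be a function of $x$. For $S'\subseteq S\subseteq I$ define the restriction $f_{S,S'}(x)=f(x\cup S')$ on subsets $x$ of $I\setminus S$. For a single feature $i$ we write $f^i_0$ and $f^i_1$ for the two restrictions, and $\partial_if=f^i_1-f^i_0$.

\begin{definition}[Thinning] For $s\leq t$ and $\rho=s/t$, let $P_{s,t}f(y)$ be the expectation of $f(x)$, where $x$ keeps each feature of $y$ independently with probability $\rho$.
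\end{definition}

Thinning turns $\PP_t$ into $\PP_s$, and $P_{s',t}P_{s,s'}=P_{s,t}$. We have $\partial_iP_{s,t}f=\rho P_{s,t}\partial_if$ and, more generally,
\begin{equation}\label{restrict}
(P_{s,t}f)_{S,S}=\sum_{S'\subseteq S}\rho^{|S'|}(1-\rho)^{|S\setminus S'|}\,P_{s,t}f_{S,S'} .
\end{equation}
If $f$ vanishes outside an increasing family, so does $P_{s,t}f$. This is how monotonicity will enter.

\begin{definition}[Peak] Fix $w\geq2$. The \emph{peak} of $F\geq0$ is
\[ \pk_p(F)=\max_{S\subseteq I}\;w^{-|S|}\,\EE_p[F\mid S\subseteq x]. \]
\end{definition}

Taking $S=\emptyset$ gives $\EE_pF\leq\pk_p(F)$.

\begin{definition}[Energy] For $r\geq2$ and $\alpha=1/r$ put
\[ \Gamma(a,b)=a+(r-1)b-r\,a^\alpha b^{1-\alpha},\qquad \calE_{p,r}(F)=p\sum_{i\in I}\EE_p\,\Gamma(F^i_0,F^i_1). \]
\end{definition}

We need two facts about $\Gamma$. First,
\begin{equation}\label{taylor}
\Gamma(u^r,v^r)=u^r-v^r-rv^{r-1}(u-v)\geq|u-v|^r\qquad(u,v\geq0).
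\end{equation}
Indeed, the middle term is $r(r-1)\int_v^u(u-z)z^{r-2}\,dz$, and we may replace $z^{r-2}$ by the smaller $(z-\min\{u,v\})^{r-2}$. Second, let $\Delta(a,b)$ be the triangle $\{a<x<y<b\}$ if $a\leq b$, and $\{b<y<x<a\}$ otherwise. Direct integration gives
\begin{equation}\label{double}
\Gamma(a,b)=(1-\alpha)\iint_{\Delta(a,b)}x^{\alpha-1}y^{-\alpha}\,dx\,dy .
\end{equation}

\begin{lemma}\label{basic} Let $s\leq t\leq1/2$, $r\geq2$ and $f,F\geq0$.
\begin{itemize}
\item[$(i)$] $\pk_s(F_{S,S'})\leq w^{|S'|}\,2^{|S\setminus S'|}\,\pk_s(F)$.
\item[$(ii)$] $\EE_t(P_{s,t}f)^r\leq\EE_sf^r$ and $\pk_t((P_{s,t}f)^r)\leq\pk_s(f^r)$.
\item[$(iii)$] $t\,\frac{d}{dt}\,\EE_t(P_{s,t}f)^r=-\calE_{t,r}((P_{s,t}f)^r)$, with a right derivative at $t=s$.
\end{itemize}
\end{lemma}
{\bf Proof}. $(i)$ Conditioning on the absence of a feature multiplies the expectation of a nonnegative function by at most $2$. \\[1mm]
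$(ii)$ The first claim is Jensen's inequality. By (\ref{restrict}), Jensen's inequality and $(i)$, the expectation of $(P_{s,t}f)^r$ given $S\subseteq y$ is at most $(\rho w+2(1-\rho))^{|S|}\pk_s(f^r)\leq w^{|S|}\pk_s(f^r)$. \\[1mm]
$(iii)$ For one feature, $g=P_{s,t}f$ has $g_0=f_0$ and $t\,dg_1/dt=g_0-g_1$. So the derivative of $(1-t)g_0^r+tg_1^r$ is $-\Gamma(g_0^r,g_1^r)$. In general, give each feature its own parameter $t$ and add up the partial derivatives. \hfill $\Box$

\subsection{Energy controls entropy}

We bound entropy by energy, one feature at a time. Where a feature multiplies a function by a very large factor, we split off that part of the function and charge it to the peak. The next lemma ensures that the splitting creates no energy.

Let $\psi(z)=0$ for $z\leq1$ and $\psi(z)=\Gamma(1,z)/(r-1)$ for $z\geq1$, so that $\psi'(z)=1-z^{-\alpha}$ there. For $u,u'\in[0,1]$ put
\[ \Aff(u,u')=u^\alpha u'^{\,1-\alpha}+(1-u)^\alpha(1-u')^{1-\alpha}. \]

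\begin{lemma}[Splitting]\label{split} Let $u_0>0$ and $m(u)=u_0\psi(u/u_0)$. Then $0\leq m(u)\leq u$ and $\Aff(m(u),m(u'))\geq\Aff(u,u')$.
\end{lemma}
{\bf Proof}. The map $m$ is nondecreasing and $1$-Lipschitz with $m(0)=0$, which gives the first claim. Since
\[ r(1-\Aff(u,u'))=\Gamma(u,u')+\Gamma(1-u,1-u'), \]
it suffices to show that applying $m$ increases neither term.

The map $x\mapsto1-m(1-x)$ is nondecreasing, $1$-Lipschitz and at least $x$. The integrand in (\ref{double}) decreases in both variables. A change of variables therefore settles the second term.

For the first term we must show, by homogeneity, that $\Gamma(\psi(a),\psi(b))\leq\Gamma(a,b)$. Replacing $a,b$ by $\max\{a,1\},\max\{b,1\}$ leaves the left side unchanged and shrinks $\Delta(a,b)$. So by continuity we may assume $a,b>1$. For $z\geq1$ we have $z\psi'(z)^2\leq\psi(z)$, because both sides vanish at $1$ and
\[ (z\psi'^2)'=\psi'\,(1-z^{-\alpha}+2\alpha z^{-\alpha})\leq\psi' . \]
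Hence $\psi(z)^\alpha/(z^\alpha-1)$ is nonincreasing: its logarithmic derivative is $\alpha\psi'/\psi-\alpha/(z\psi')$. Now the derivative of $\Gamma(a,b)-\Gamma(\psi(a),\psi(b))$ with respect to $b$ equals
\[ (r-1)(1-b^{-\alpha})\left[\frac{\psi(a)^\alpha}{\psi(b)^\alpha}-\frac{a^\alpha-1}{b^\alpha-1}\right]. \]
This is nonpositive for $b<a$ and nonnegative for $b>a$. So the difference is smallest at $b=a$, where it is zero. \hfill $\Box$

\begin{proposition}[Entropy and energy]\label{lsi} For $0<\eta\leq1$ and $w\geq2$ there is $r_0\geq2$ with the following property. If $r\geq r_0$, $p\leq e^{-r}/2$, $F\geq0$ and $\pk_p(F)\leq1$, then
\[ \EE_p[F\log F]\leq(1+\eta)\,\calE_{p,r}(F). \]
\end{proposition}
{\bf Proof}. Let $\xi=\log(1+\eta/2)$. Choose $r_0$ so that for all $r\geq r_0$
\begin{equation}\label{rlarge}
(1+\eta)(1-\alpha)\,2^{-\alpha}e^{-\xi}\geq1,\qquad
\Big(1+\eta-\frac{e^\xi}{1-\alpha}\Big)\,r\,(1-e^{-\xi})\geq4+\log w .
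\end{equation}
We use Lemma \ref{split} with $u_0=pe^{\xi r}\leq1/2$, and argue by induction on $|I|$. If $I$ is empty, then $F\leq1$ and the claim is clear.

Otherwise fix a feature $i$, with restrictions $F_0,F_1$. On subsets of $I\setminus\{i\}$ define
\[ G=(1-p)F_0+pF_1,\qquad u=pF_1/G,\qquad H=m(u)G,\qquad K=G-H, \]
with $u=0$ where $G=0$. Since $K\leq G$ and $H\leq pF_1$, both $K$ and $H/(pw)$ have peak at most $1$. Energy is homogeneous of degree one, so by induction
\[ \EE_p\Big[K\log K+H\log\frac{H}{pw}\Big]\leq(1+\eta)(\calE(K)+\calE(H)). \]
Let primes denote values after adding one further feature. Then
\[ \Gamma(K,K')+\Gamma(H,H')=G+(r-1)G'-r\,G^\alpha G'^{\,1-\alpha}\Aff(m(u),m(u')). \]
The quantity $(1-p)\Gamma(F_0,F_0')+p\Gamma(F_1,F_1')$ is given by the same expression with $\Aff(u,u')$. So Lemma \ref{split} yields
\[ \calE(K)+\calE(H)\leq(1-p)\calE(F_0)+p\,\calE(F_1)=\calE(F)-p\,\EE_p\Gamma(F_0,F_1). \]
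It remains to prove, at each point,
\begin{equation}\label{twopoint}
(1-p)F_0\log F_0+pF_1\log F_1\leq K\log K+H\log\frac{H}{pw}+(1+\eta)\,p\,\Gamma(F_0,F_1).
\end{equation}
This is invariant under scaling, as $K+H=G$. So let $G=1$.

\emph{Case $u\leq u_0$}. Here $H=0$ and $K=1$. Put
\[ D=F_1\log(F_1/F_0)-F_1+F_0=\iint_{\Delta(F_0,F_1)}x^{-1}\,dx\,dy. \]
The left side of (\ref{twopoint}) equals $pD+\log F_0+1-F_0\leq pD$. Since $F_1/F_0\leq2e^{\xi r}$, we have $(x/y)^\alpha\geq2^{-\alpha}e^{-\xi}$ on the triangle. By (\ref{double}) and (\ref{rlarge}), $D\leq(1+\eta)\Gamma(F_0,F_1)$, as required.

\emph{Case $u>u_0$}. Write $F_1=e^{\ell r}$, where $\ell>\xi$, and $H=\sigma u$. As $F_0\leq1$, the left side of (\ref{twopoint}) is at most $u\ell r$. On the right side,
\[ K\log K\geq-u,\qquad H\log\frac{H}{pw}\geq\sigma u\ell r-u(1+\log w), \]
\[ p\,\Gamma(F_0,F_1)\geq u\big(r(1-e^{-\ell})-1\big). \]
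It therefore suffices that $(1-\sigma)\ell r+4+\log w\leq(1+\eta)r(1-e^{-\ell})$. From $\psi(z)\geq z-z^{1-\alpha}/(1-\alpha)$ at $z=u/u_0=e^{(\ell-\xi)r}$ we get $1-\sigma\leq e^{\xi-\ell}/(1-\alpha)$. Since $\ell e^{-\ell}\leq1-e^{-\ell}$ and $\ell>\xi$, the claim follows from (\ref{rlarge}). \hfill $\Box$

\subsection{Thinning improves integrability}

\begin{proposition}[Hypercontractivity]\label{hyper} For $\kappa,\zeta>1$ and $w\geq2$ there is $r_1\geq2$ such that, whenever $r\geq r_1$, $\kappa\zeta s\leq t\leq e^{-\kappa r}/2$ and $f\geq0$,
\[ \EE_t(P_{s,t}f)^{\kappa r}\leq\EE_s[f^r]\;\pk_s(f^r)^{\kappa-1}. \]
\end{proposition}
{\bf Proof}. By Lemma \ref{basic} $(ii)$ we may assume $t=\kappa\zeta s$. Let $c=\log\kappa/\log(\kappa\zeta)<1$. Let $r_1$ be given by Proposition \ref{lsi} for $1+\eta=\min\{2,1/c\}$, with $w^\kappa$ in place of $w$. For $\tau\in[s,t]$ put
\[ \kappa_\tau=(\tau/s)^c,\qquad F_\tau=(P_{s,\tau}f)^{r\kappa_\tau},\qquad\varphi(\tau)=\EE_\tau F_\tau . \]
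We show by induction on $|I|$ that $\varphi(\tau)\leq\varphi(s)\,\pk_s(f^r)^{\kappa_\tau-1}$ for all $\tau$. The case $\tau=t$ is the proposition. If $I$ is empty, equality holds. Otherwise we may scale $f\neq0$ so that $\pk_s(f^r)=1$.

Let $S\neq\emptyset$. By induction and Lemma \ref{basic} $(i)$, each $P_{s,\tau}f_{S,S'}$ has $L^{r\kappa_\tau}$-norm at most $w^{|S|/r}$. So (\ref{restrict}) gives $\EE_\tau[F_\tau\mid S\subseteq x]\leq w^{\kappa|S|}$. The peak of $F_\tau$, taken with weight $w^\kappa$, is thus at most $\max\{1,\varphi(\tau)\}$.

The support of $P_{s,\tau}f$ is the same for all $\tau>s$, so $\varphi$ is differentiable there. Use Lemma \ref{basic} $(iii)$, and apply Proposition \ref{lsi} to $F_\tau/\max\{1,\varphi(\tau)\}$. This gives
\[ \tau\varphi'(\tau)=c\,\EE_\tau[F_\tau\log F_\tau]-\calE_{\tau,r\kappa_\tau}(F_\tau)\leq c\,\varphi(\tau)\max\{0,\log\varphi(\tau)\}. \]
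As $\varphi$ is continuous and $\varphi(s)\leq1$, Gronwall's inequality shows that $\varphi\leq1$ throughout. Then $\varphi'\leq0$, and so $\varphi(\tau)\leq\varphi(s)$. \hfill $\Box$ \\

The exponent $\kappa$ can be as close as we like to $t/s$. This is the source of the optimal exponent in our main result.

\section{Constructing the Screen}\label{sec:screen}

Let $U$ be an increasing family. For $T\subseteq I$ write $U_T=\{x\subseteq I\setminus T: x\cup T\in U\}$. We look for a small $T$ and a distribution on $U_T$ under which features are hardly ever more likely than in a slightly better market.

\begin{definition}[Excess] Let $\pi$ be a distribution on subsets $x$ of $I$. Given an ordering of $I$, let $\pi_i$ be the conditional probability that $i\in x$, given which earlier features belong to $x$. The \emph{excess of $\pi$ over $p'$} is the maximum over all orderings of $\sum_i\EE_\pi(\pi_i-p')_+$.
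\end{definition}

\begin{theorem}\label{features} For $\kappa,\zeta>1$ there are $C$ and $p_0>0$ with the following property. Let $p\leq p_0$, let $U$ be increasing with $\PP_p(U)\geq e^{-L}$, where $L>0$, and let $0<\theta\leq1$. Then there are a set $T^*$ with $|T^*|\leq CL/\theta$ and a distribution on $U_{T^*}$ whose excess over $\kappa\zeta^3p$ is at most $C\theta^{\kappa-1}L$.
\end{theorem}

The idea is to take, among all functions that vanish outside $U$, one that comes closest to equality in Proposition \ref{hyper}. Its derivatives also vanish outside $U$, once one feature is granted, so they cannot come much closer. This replaces Proposition \ref{hyper} by an inequality at the scale of $U$, however rare $U$ may be. \\[2mm]
{\bf Proof}. \emph{Step 1: Constants}. Let $\Lambda=\kappa\zeta^2$, $\rho_0=1/(\kappa\zeta)$ and
\[ \omega=\big(\rho_0w^{1/r}+(1-\rho_0)2^{1/r}\big)^{\kappa r}. \]
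As $r\to\infty$, $\omega$ tends to a limit of at most $2^\kappa w^{1/\zeta}$. We can therefore fix first $w\geq2$ and then $r\geq r_1$ such that
\begin{equation}\label{w}
2e\Lambda\omega\leq w .
\end{equation}
Put $q=\kappa r$, and define $p_0$ by $\kappa\zeta^3p_0=e^{-q}/2$. All of these depend only on $\kappa$ and $\zeta$. Let $t=\Lambda p$. \\[1mm]
\emph{Step 2: An extremal function}. For $s\in[p,\zeta p]$ define
\[ Q(s)=\max_{T,f}\;e^{-|T|}\,\frac{\EE_t(P_{s,t}f)^q}{\EE_s[f^r]\,\pk_s(f^r)^{\kappa-1}} . \]
Here $T\subseteq I$, and $f\geq0$ is a nonzero function on subsets of $I\setminus T$ that vanishes outside $U_T$. The maximum exists by homogeneity and compactness.

By Proposition \ref{hyper} the fraction is at most $1$. The choice $T=\emptyset$, $f=\one_U$ and Jensen's inequality give $Q(p)\geq\PP_p(U)^{q-1}\geq e^{-qL}$. If $(T,f)$ is optimal at $s$ and $s'>s$, then $(T,P_{s,s'}f)$ is admissible at $s'$ and has the same numerator. By Lemma \ref{basic} $(ii)$,
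\begin{equation}\label{growth}
Q(s')\geq Q(s)\,\frac{\EE_sf^r}{\EE_{s'}(P_{s,s'}f)^r}\geq Q(s).
\end{equation}
So $\log Q$ is nondecreasing with values in $[-qL,0]$. Hence there is $s\in(p,\zeta p)$ at which it is differentiable and $s(\log Q)'(s)\leq qL/\log\zeta$.

Fix this $s$ and an optimal pair $(T,f)$ with $\EE_sf^r=1$. Then $|T|\leq qL$. By (\ref{growth}), Lemma \ref{basic} $(iii)$ and (\ref{taylor}),
\begin{equation}\label{W}
W:=s\sum_{i\notin T}\EE_s|\partial_if|^r\leq qL/\log\zeta .
\end{equation}
Write $P=P_{s,t}$, $g=Pf$, $Z=\EE_tg^q$ and $B=\pk_s(f^r)$. Let $S\subseteq I\setminus T$, and let $h\geq0$ be a function on subsets of $I\setminus(T\cup S)$ that vanishes outside $U_{T\cup S}$. Optimality of $(T,f)$ says that
\begin{equation}\label{opt}
\EE_t(Ph)^q\leq e^{|S|}\,Z\;\EE_s[h^r]\,\big(\pk_s(h^r)/B\big)^{\kappa-1}.
\end{equation}
\emph{Step 3: No set of features is too frequent}. Let $\nu$ be the distribution with density $g^q/Z$ with respect to $\PP_t$. Since $U$ is increasing, (\ref{opt}) applies to each $f_{S,S'}$. With Lemma \ref{basic} $(i)$ it gives
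\[ \EE_t(Pf_{S,S'})^q\leq e^{|S|}ZB\,\big(w^{|S'|}2^{|S\setminus S'|}\big)^\kappa. \]
Take $q$-th roots and sum as in (\ref{restrict}). Since $\rho=s/t\leq\rho_0$, we obtain $\EE_t[g^q\mid S\subseteq y]\leq ZB(e\omega)^{|S|}$. By (\ref{w}) and $t\leq\Lambda s$,
\begin{equation}\label{spread}
\nu(S\subseteq y)\leq B\,(e\omega t)^{|S|}\leq B\,(ws/2)^{|S|}.
\end{equation}
\emph{Step 4: Removing the peaks of the derivatives}. Fix $i\notin T$ and start with $h=|\partial_if|$, which vanishes outside $U_{T\cup\{i\}}$. As long as some $S$, possibly empty, satisfies $\EE_s[h^r\mid S\subseteq x]>\theta Bw^{|S|}$, record $S$ and set $h$ to zero on all supersets of $S$. Let $\calR_i$ be the family of recorded sets and $h_i$ the final function. Recording $S$ lowers $\EE_sh^r$ by more than $\theta B(ws)^{|S|}$. Therefore
\begin{equation}\label{count}
\sum_{S\in\calR_i}(ws)^{|S|}\leq\frac{\EE_s|\partial_if|^r}{\theta B}.
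\end{equation}
Moreover $\pk_s(h_i^r)\leq\theta B$, so (\ref{opt}) gives
\begin{equation}\label{rest}
\EE_t(Ph_i)^q\leq eZ\,\theta^{\kappa-1}\,\EE_s|\partial_if|^r .
\end{equation}
If $y$ contains no member of $\calR_i$, then $h_i=|\partial_if|$ on all subsets of $y$. For such $y$ we have $|\partial_ig(y)|\leq Ph_i(y)$. \\[1mm]
\emph{Step 5: Completing the screen}. Let $\mathcal J(y)$ be the union of all sets $S\cup\{i\}$, with $S\in\calR_i$, that are contained in $y$. From (\ref{spread}), (\ref{count}) and $|S|+1\leq2^{|S|}$,
\begin{equation}\label{size}
\EE_\nu|\mathcal J|\leq\sum_i\sum_{S\in\calR_i}(|S|+1)\,B\,(ws/2)^{|S|+1}\leq\frac{wW}{2\theta}.
\end{equation}
For a value $J$ of $\mathcal J$, let $D_J$ consist of those $z\subseteq I\setminus(T\cup J)$ with $\mathcal J(z\cup J)=J$. Since $\mathcal J$ is monotone and $\mathcal J(J)=J$, the family $D_J$ is closed under taking subsets. Put $g_J(z)=g(z\cup J)\one_{D_J}(z)$. This function vanishes outside $U_{T\cup J}$, and $\nu(\mathcal J=J)=t^{|J|}\,\EE_tg_J^q/Z$.

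Let $i\notin T\cup J$ and suppose that $\partial_ig_J(z)>0$. Then $z\cup\{i\}\in D_J$, and hence $z\in D_J$. Also $z\cup J$ contains no member of $\calR_i$, since otherwise $i$ would lie in $\mathcal J(z\cup\{i\}\cup J)=J$. By Step 4,
\[ (\partial_ig_J)_+(z)\leq\one_{D_J}(z)\,Ph_i(z\cup J). \]
Each $y$ has at most one representation $z\cup J$ with $z\in D_J$. Hence
\[ \sum_{J\not\ni i}t^{|J|}\,\EE_t(\partial_ig_J)_+^q\leq\EE_t(Ph_i)^q . \]
For $g_J\neq0$ put $d(J)=t\sum_{i\notin T\cup J}\EE_t(\partial_ig_J)_+^q\,/\,\EE_tg_J^q$. Summing over $i$ and using (\ref{rest}), we find
\begin{equation}\label{d}
\EE_\nu\,d(\mathcal J)\leq e\Lambda\,\theta^{\kappa-1}W .
\end{equation}
By Markov's inequality, there is $J$ with $g_J\neq0$ for which $|J|$ and $d(J)$ are at most three times the right sides of (\ref{size}) and (\ref{d}). Let $T^*=T\cup J$. By (\ref{W}), $|T^*|\leq CL/\theta$ and $d(J)\leq C\theta^{\kappa-1}L$. \\[1mm]
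\emph{Step 6: The excess}. Let $\pi$ have density proportional to $g_J^q$ with respect to $\PP_t$ on subsets of $I\setminus T^*$. It is supported on $U_{T^*}$. Fix an ordering, a feature $i\notin T^*$, and a configuration of the earlier features that has positive probability under $\pi$. Let $G^q$ be the conditional expectation of $g_J^q$ given this configuration. Let $G_1^q$ and $G_0^q$ be those given also that $i$ is present or absent. Then $G^q=(1-t)G_0^q+tG_1^q$ and $\pi_i=tG_1^q/G^q$.

If $\pi_i>\zeta t$, then $G_0\leq G\leq\zeta^{-1/q}G_1$. With $c=1-\zeta^{-1/q}$, Minkowski's inequality then gives
\[ c^qG_1^q\leq(G_1-G_0)^q\leq\EE_t\big[(\partial_ig_J)_+^q\mid\text{earlier features}\big]. \]
So $(\pi_i-\zeta t)_+$ is always at most $tc^{-q}/G^q$ times this conditional expectation. Under $\pi$ the earlier features have density $G^q/\EE_tg_J^q$. Averaging and summing over $i$, the excess over $\zeta t=\kappa\zeta^3p$ is at most $c^{-q}d(J)$. \hfill $\Box$

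\section{Approximately Rational Choice}\label{sec:choice}

\subsection{From features to attributes}

\begin{proposition}\label{attributes} For $\delta>0$ and $1<\kappa<1+\delta$ there is $C\geq1$ with the following property. For every market $\mu$, every increasing $U\subseteq X$ with $\mu(U)\geq e^{-L}$, where $L>0$, and every $0<\theta\leq1$, there is a screen $v$ with $|v|\leq CL/\theta$ such that, for $y$ drawn from $\mu^{1+\delta}$:
\begin{itemize}
\item[$(i)$] $\PP(y\vee v\in U)\geq1-C\theta^{\kappa-1}L$.
\item[$(ii)$] If the top value of every attribute has $\mu$-probability at least $\beta>0$, then $\PP(y\vee v\in U)\geq\exp\big(-C\theta^{\kappa-1}L\log(e/\beta)\big)$.
\end{itemize}
\end{proposition}
{\bf Proof}. Fix $\zeta>1$ with $\kappa\zeta^3<1+\delta$. Let $p\leq p_0$ be small and $p'=\kappa\zeta^3p$. For each attribute $j$ and each value $u$ with a predecessor $u^-$, let $\lambda_{ju}=\log(M_j(u)/M_j(u^-))$. Create a block of $n_{ju}=\lceil\lambda_{ju}/|\log(1-p)|\rceil$ features. For a set $x$ of features, let $\Phi(x)_j$ be the highest value of attribute $j$ whose block meets $x$, or the lowest value if there is none. Then $\Phi(x\cup x')=\Phi(x)\vee\Phi(x')$.

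Under $\PP_p$ the coordinates of $\Phi$ are independent, and
\[ \PP_p(\Phi_j\leq u)=\prod_{u'>u}(1-p)^{n_{ju'}}\leq M_j(u). \]
So $\Phi^{-1}(U)$ is an increasing family of probability at least $e^{-L}$. As $p\to0$ we have $n_{ju}|\log(1-p')|\to\kappa\zeta^3\lambda_{ju}$. For small $p$, the law $\mu'$ of $\Phi$ under $\PP_{p'}$ is therefore stochastically dominated by $\mu^{1+\delta}$. It suffices to prove both claims for $y$ drawn from $\mu'$.

Apply Theorem \ref{features} to $\Phi^{-1}(U)$, obtaining $T^*$ and $\pi$. Let $v=\Phi(T^*)$, so that $|v|\leq|T^*|$. Order the features attribute by attribute, and take independent uniform variables $\xi_i\in[0,1]$. In this order, put $i$ into $x$ if $\xi_i<\pi_i$, and into $\tilde x$ if $\xi_i<p'$. Then $x$ has law $\pi$, so $\Phi(x)\vee v\in U$. The alternative $y=\Phi(\tilde x)$ has law $\mu'$. Moreover $\EE|x\setminus\tilde x|\leq C\theta^{\kappa-1}L$. \\[1mm]
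$(i)$ If $x\subseteq\tilde x$, then $y\vee v\in U$. Apply Markov's inequality. \\[1mm]
$(ii)$ Obtain $y^*$ from $y$ by raising to the top value every attribute whose blocks meet $x\setminus\tilde x$. Then $y^*\geq\Phi(x)$, so $y^*\vee v\in U$ always. Condition on the $\xi_i$ of the attributes before $j$. The law of $y^*_j$ arises from $\mu'_j$ by moving some mass $m_j$ to the top value, which has $\mu'_j$-probability $b\geq\beta$. Its relative entropy with respect to $\mu'_j$ is at most
\[ (b+m_j)\log(1+m_j/b)\leq m_j\log(e/\beta). \]
Also $\sum_j\EE m_j\leq\EE|x\setminus\tilde x|$. By the chain rule and convexity, the law of $y^*$ has relative entropy at most $C\theta^{\kappa-1}L\log(e/\beta)$ with respect to $\mu'$. A law supported on a set $A$ has relative entropy at least $-\log\mu'(A)$. Take $A=\{y:y\vee v\in U\}$. \hfill $\Box$

\subsection{Complexity of approximate choice}

We can now compare filtering with element-by-element optimization.

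\begin{theorem}[Approximate optimality]\label{main} Fix $\delta>0$. Let $z$ be a best alternative among $n$ draws from $\mu$, taken independently of the list.
\begin{itemize}
\item[$(i)$] For every $\gamma>1/\delta$ there is $C=C(\delta,\gamma)$ such that the following holds. For every market $\mu$, every monotone preference, every $n\geq2$ and $0<\varepsilon<1$, there is a screen of length at most
\[ C\,L\,(L/\varepsilon)^\gamma,\qquad\text{where }L=\log(2n/\varepsilon), \]
with two properties. On lists from $\mu$, the $\delta$-upgrade of the first element to pass is weakly preferred to $z$ with probability at least $1-\varepsilon$. On lists from $\mu^{1+\delta}$, so is the first element to pass itself.
\item[$(ii)$] For all large $n$ there are a market and a monotone preference for which no procedure of length at most $(\frac14\log n)^{1+1/\delta}$ has either property with $\varepsilon=1/4$. This holds even if sorting and unions of filters are allowed.
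\end{itemize}
\end{theorem}
{\bf Proof}. $(i)$ Let $u$ be a most preferred alternative among those with $\mu\{x:x\succeq u\}\geq\varepsilon/(2n)$, and let $U=\{x:x\succeq u\}$. This set is increasing and $\mu(U)\geq e^{-L}$. By the choice of $u$ we have $\mu\{x:x\succ u\}<\varepsilon/(2n)$. So $u\succeq z$ with probability at least $1-\varepsilon/2$.

Apply Proposition \ref{attributes} with $\kappa=1+1/\gamma$ and $\theta=(\varepsilon/(2CL))^\gamma$, where $C$ is the constant of that proposition. We obtain a screen $v$ of the stated length with $\PP(y\vee v\in U)\geq1-\varepsilon/2$ for $y$ drawn from $\mu^{1+\delta}$.

The first element to pass is a draw $x$ conditioned on $x\geq v$. Under a product distribution, this stochastically dominates $x\vee v$ for an unconditioned $x$, as one checks attribute by attribute. So in both cases the final alternative stochastically dominates $y\vee v$. It lies in $U$ with probability at least $1-\varepsilon/2$. \\[1mm]
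$(ii)$ Use Proposition \ref{lower} with $L=\log n$ and $k=\lfloor(L/4)^{1+1/\delta}\rfloor$, which is at least $L$ for large $n$. Let the agent prefer the element of $U$ to everything else and be indifferent otherwise. The procedure ends in $U$ with probability at most $1/e$, and $z\notin U$ with probability at most $(1-1/n)^n\leq1/e$. So the procedure matches $z$ with probability at most $2/e<3/4$. \hfill $\Box$ \\

To sum up: for fixed $\delta>0$ and $\varepsilon\leq1/4$, the worst-case number of steps is $(\log n)^{1+1/\delta+o(1)}$. Plain filters attain this exponent, and neither sorting nor unions lower it.

For binary attributes we obtain a statement about sharp thresholds.

\begin{corollary}[Boosters]\label{boosters} For $\delta>0$ and $\gamma>1/\delta$ there is $C$ such that the following holds for every $0<p<1$, $L\geq1$ and $0<\varepsilon<1$. If $U\subseteq\{0,1\}^N$ is increasing and has $p$-biased probability at least $e^{-L}$, then there is a set $T$ of at most $CL(L/\varepsilon)^\gamma$ coordinates with
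\[ \PP_{p'}(U\mid x_i=1\text{ for all }i\in T)\geq1-\varepsilon,\qquad p'=1-(1-p)^{1+\delta}\leq(1+\delta)p. \]
For each fixed $p\leq1/2$, the statement is false with any $\gamma<1/\delta$.
\end{corollary}
{\bf Proof}. The first claim is Proposition \ref{attributes} $(i)$ with $\kappa=1+1/\gamma$ and $\theta=(\varepsilon/(CL))^\gamma$. For the second, replace each attribute in the proof of Proposition \ref{lower} by the disjunction of a block of coordinates. Choose the block size so that a block is all zero with probability between $a/2$ and $a$. Fixing $k$ coordinates leaves $k$ blocks untouched. So the conditional probability is at most $\exp(-(L/8)^{1+\delta}k^{-\delta})$, and $k$ must have order at least $L(L/\varepsilon)^{1/\delta}$ when $\varepsilon\leq1/2$. \hfill $\Box$

\subsection{Shorter screens and satisficing}

If every top value has probability at least $\beta$, a screen of length $k$ lets at least a fraction $\beta^k$ of the alternatives pass. With the length in Theorem \ref{main}, this guarantees a nonempty result only for lists of quasi-polynomial length in $n$. Oliva and Zahn observe that satisficing can stand in for a missing filter. The same device lets us work with lists of polynomial length.

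\begin{theorem}[Filtering, then satisficing]\label{satisficing} For $\delta,\eta>0$ and $0<\beta<1$ there is $A$ with the following property. Let the top value of every attribute have $\mu$-probability at least $\beta$. Let $U$ be an increasing set of satisfactory alternatives with $\mu(U)\geq1/n$, where $n\geq2$. Then there is a screen of length at most $A\log n$ such that, in the market $\mu^{1+\delta}$,
\begin{itemize}
\item[$(i)$] an alternative passes with probability at least $n^{-A\log(1/\beta)}$, and
\item[$(ii)$] an alternative that passes is satisfactory with probability at least $n^{-\eta}$.
\end{itemize}
\end{theorem}
{\bf Proof}. Apply Proposition \ref{attributes} $(ii)$ with $L=\log n$, $\kappa=1+\delta/2$, and $\theta$ so small that $C\theta^{\kappa-1}\log(e/\beta)\leq\eta$. Put $A=C/\theta$. Each filter is passed independently with probability at least $\beta$, which gives $(i)$. The stochastic domination in the proof of Theorem \ref{main} gives $(ii)$. \hfill $\Box$ \\

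A satisficer therefore inspects at most $n^\eta$ alternatives on average. The saving is not due to the better market alone. If she insists on $\log_2n$ features of frequency $1/2$ and does not filter, she still inspects $n^{1-O(\delta)}$ alternatives in that market.

\section{Conclusion}

The preferences that filters express exactly are special. The preferences that they serve approximately are not: with independent attributes and enough variety, all monotone preferences are included. A customer who screens conjunctively need not have conjunctive preferences. She may be giving up a small upgrade in return for a number of steps that is polylogarithmic in the size of the search she avoids.

Three questions remain. We do not know whether the bound of Theorem \ref{main} holds with $\gamma=1/\delta$; our constant is large and blows up as $\gamma$ approaches this value. We do not know how to find a good screen quickly. And we have used independence throughout. It would be useful to know how much correlation between attributes the result can bear, since a platform can influence this by choosing which attributes to display.

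\end{document}
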